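\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Az}{\mathcal{A}_0}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Decay without sparse approximation:\\ Cholesky factors of sparse matrices over $C^*$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entries of the Cholesky factor of a well-conditioned sparse matrix decay exponentially with the graph distance. We show that the factor can nevertheless be essentially dense. For every $\delta>0$ there are real symmetric matrices of arbitrarily large order $n$, within $\delta$ of the identity and with boundedly many nonzeros per row, whose Cholesky factors are at distance at least $1-\delta$, in the spectral norm, from all matrices with at most $n^{2-\delta}$ nonzeros. For matrices over $C^*$-algebras on graphs of maximal degree $D\ge3$, the condition number at which banded approximation of the factor breaks down in the worst ordering is $1+\Theta(D^{-1/2})$. On the other hand, every graph of bounded degree has an ordering in which such approximation succeeds for every condition number.
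\end{abstract}

\end{frontmatter}

\section{Introduction}

Exponential decay is a well-documented feature of inverses and analytic functions of banded and sparse matrices \cite{BG99,BR07,DMS84}. Benzi and Boito \cite{BB14} proved that the bounds remain valid when the entries belong to an arbitrary $C^*$-algebra, and carried them over to sparsity patterns of bounded degree. They also stressed the purpose of such bounds: a dense $n\times n$ matrix is to be replaced, with a small error in norm, by one with $O(n)$ nonzero entries.

Linear scaling algorithms need the same for triangular factors, which are used to orthogonalize a basis in electronic structure computations \cite{BBR13} and to build preconditioners \cite{BT00}. Each column of the inverse Cholesky factor $L^{-*}$ of $A=LL^*$ is a scaled column of the inverse of a principal submatrix. Hence the entries of $L$ and $L^{-1}$ satisfy the same decay bounds as those of $A^{-1}$, up to a constant \cite{BT00}. Localization of factors is also known in Banach algebras of matrices \cite{KSW}, and for Green's functions of elliptic operators in a multiscale ordering \cite{SSO}.

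The step from entries to norms is easy if balls in the graph grow slowly. In \cite[Section 6]{BBR13} it is stated for all graphs of bounded degree, although balls may then grow faster than the entries decay. For a function $f(A)$ this causes no harm, because a polynomial in $A$ is already a sparse approximation. For a Cholesky factor the submatrix changes from one column to the next, and that argument is not available.

This paper determines what happens. Using only bounds on the degree and on the condition number, we obtain the following.

\begin{enumerate}
\item Sparse approximation can fail almost completely. For every $\delta>0$ there are real symmetric matrices with $\|A-I\|\le\delta$, of degree bounded in terms of $\delta$, for which no matrix with $n^{2-\delta}$ nonzeros, in any pattern, approximates $L$ or $L^{-1}$ with error less than $1-\delta$ (Theorem \ref{thm_dense}). The zero matrix achieves the error $1+\delta$.
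\item For matrices over $C^*$-algebras on graphs of maximal degree $D\ge3$, approximation by matrices that are banded relative to the graph is guaranteed, in all orderings, up to a critical condition number $1+\Theta(D^{-1/2})$, and not beyond (Theorem \ref{thm_critical}). With matrix entries it can fail on trees of degree three with an arbitrarily small exponential growth rate (Theorem \ref{thm_tree}). It never fails under a subexponential growth bound (Theorem \ref{thm_any}).
\item Every graph of bounded degree has an ordering in which the Cholesky factors of all well-conditioned matrices on it, over all $C^*$-algebras, have exponentially accurate banded approximations (Theorem \ref{thm_order}).
\end{enumerate}

The closest negative results known to us concern matrices with no sparsity constraint. The Cholesky factorization can amplify perturbations by a factor of order $\log n$ \cite{EM95}, which is the norm of triangular truncation \cite{KP70}. In infinite dimensions, Larson \cite{Larson} proved that some positive invertible operators have no triangular factorization along a given nest. Our construction also yields an explicit operator of this kind with boundedly many nonzeros per row (Theorem \ref{thm_infinite}).

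\section{Background on Cholesky factors over $C^*$-algebras}

Let $\Az$ be a unital $C^*$-algebra, represented faithfully on a Hilbert space $\mathcal H$. Matrices in $\Az^{n\times n}$ act on $\mathcal H^n$, and $\|\cdot\|$ is the operator norm. If $A$ is positive and invertible, block elimination gives a unique factorization $A=LL^*$ in which $L$ is lower triangular with positive invertible diagonal entries. We put $Z=L^{-*}$, so that $L=AZ$.

Let $\cG$ be a graph on $\{1,\dots,n\}$, with geodetic distance $d(i,j)$. A matrix $B$ is \emph{$M$-banded} if $b_{ij}=0$ whenever $d(i,j)>M$. It is \emph{supported on $\cG$} if it is $1$-banded. We write $[B]_M$ for the matrix obtained by deleting the entries with $d(i,j)>M$, and
$$
\beta_M(B)=\inf\{\|B-B'\|\,;\ B' \text{ is $M$-banded}\}.
$$
If $\cG$ has maximal degree at most $D$, with $D\ge2$, then a ball of radius $M$ has at most $D^{M+1}$ vertices. An $M$-banded matrix therefore has $O(n)$ nonzeros.

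In this section and the next two we assume that
\begin{equation}\label{standing}
A \text{ is supported on } \cG,\qquad I\le A\le\kappa I,\qquad \kappa>1,
\end{equation}
and we set $\zeta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\|Z\|\le1$ and $\|L\|\le\sqrt\kappa$.

Let $A_j$ be the leading $j\times j$ submatrix of $A$. Functions of $A_j$ are padded with zeros to size $n\times n$. For each $r\ge0$, Chebyshev approximation provides a polynomial $p_r$ of degree less than $r$ (with $p_0=0$) such that $|x^{-1}-p_r(x)|\le2\zeta^r$ on $[1,\kappa]$. As in \cite{BB14},
\begin{equation}\label{cheb}
\|A_j^{-1}-p_r(A_j)\|\le2\zeta^r,\qquad [p_r(A_j)]_{ii'}=0\ \text{ if } d(i,i')\ge r .
\end{equation}

Let $\cI$ be an interval of indices with last element $j$, and let $P_\cI$ be its coordinate projection. From $A_j^{-1}=Z_jZ_j^*$ and triangularity we get
\begin{equation}\label{columns}
ZP_\cI=A_j^{-1}\,P_\cI LP_\cI .
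\end{equation}
Take $\cI=\{j\}$, and use \eqref{cheb} and $L=AZ$. For $r\ge1$, the part of the $j$th column of $Z$, or of $L$, that lies at distance at least $r$ from $j$ has norm at most
\begin{equation}\label{tail}
c_r=2\kappa^{3/2}\zeta^{\,r-1}.
\end{equation}
In particular the entries of $L$ and $L^{-1}$ decay exponentially, uniformly in $n$, $\Az$, the graph and the ordering.

\section{Bounds for arbitrary orderings}

Since \eqref{tail} controls whole columns, only the square root of the volume enters the norm estimate.

\begin{theorem}\label{thm_any}
Assume \eqref{standing}, and suppose that each vertex has at most $v_r$ vertices at distance exactly $r$. For $B=L$ and $B=L^{-1}$,
$$
\|B-[B]_M\|\le2\kappa^{3/2}\sum_{r>M}\zeta^{\,r-1}\sqrt{v_r}.
$$
The right-hand side tends to zero exponentially, for every $\kappa$, if $v_r$ grows subexponentially. It also does so for $v_r=D(D-1)^{r-1}$, which covers all graphs of maximal degree at most $D$, $D\ge3$, provided that
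\begin{equation}\label{safe}
\kappa<\left(\frac{\sqrt{D-1}+1}{\sqrt{D-1}-1}\right)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $B'$ consist of the entries of $Z$, or of $L$, at distance exactly $r$. Each row of $B'$ has at most $v_r$ nonzeros. For $x\in\mathcal H^n$, the Cauchy--Schwarz inequality gives
$$
\|B'x\|^2\le v_r\sum_j\sum_i\|b'_{ij}x_j\|^2\le v_r\,c_r^2\,\|x\|^2 .
$$
Sum the resulting norm bounds over $r>M$. Condition \eqref{safe} is equivalent to $\zeta\sqrt{D-1}<1$.
\end{proof}

\begin{remark}
Graphs that come from well-separated points with finite-range interactions in $\R^3$ have polynomial growth. The counterexamples below therefore do not affect the physical setting of \cite{BBR13}.
\end{remark}

\section{Bounds for a suitable ordering}

The restriction \eqref{safe} disappears if we may renumber the vertices. The proof combines distance colorings, familiar from probing methods \cite{FSS}, with the dyadic splitting of a triangular matrix \cite{KP70}.

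\begin{theorem}\label{thm_order}
Let $D\ge2$. Every finite graph $\cG$ of maximal degree at most $D$ has an ordering with the following property. For every $\Az$ and every $A$ satisfying \eqref{standing},
$$
\beta_M(L)+\beta_M(L^{-1})\le Cq^M\qquad(M\ge0),
$$
where $C>0$ and $0<q<1$ depend only on $D$ and $\kappa$.
\end{theorem}

\begin{proof}
Let $b=\lceil\log_2D\rceil$. For each $i\ge0$, greedy coloring assigns binary words of length $2^{i+1}b$ to the vertices, so that distinct vertices at distance at most $2^i$ receive different words. Concatenate the words of each vertex for $i=0,1,\dots$, and order the vertices lexicographically. Ties occur only between different components, and we break them arbitrarily.

The vertices that share their first $\ell$ bits form an interval. Let $\mathbb E_\ell B$ be the block diagonal part of $B$ with respect to these intervals. For large $\ell$ we have $\mathbb E_\ell Z=\diag Z$. Let $\ell_i<2^{i+2}b$ be the total length of the words numbered $0,\dots,i$.

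If $\ell\ge\ell_i$, distinct vertices of an interval $\cI$ are at distance greater than $2^i$. The next bit splits $\cI$ into $\cI_0$ and $\cI_1$. By \eqref{columns} for $\cI_1$ and by \eqref{cheb},
$$
\|P_{\cI_0}ZP_{\cI_1}\|\le2\sqrt\kappa\,\zeta^{2^i}.
$$
The matrix $\mathbb E_\ell Z-\mathbb E_{\ell+1}Z$ is the direct sum of these blocks. Hence
$$
\|\mathbb E_{\ell_i}Z-\diag Z\|\le\varepsilon_i:=2\sqrt\kappa\sum_{h\ge i}2^{h+2}b\,\zeta^{2^h}.
$$
Since $\mathbb E_\ell L=(\mathbb E_\ell Z)^{-*}$ has norm at most $\sqrt\kappa$, it follows that $\|\mathbb E_{\ell_i}L-\diag L\|\le\kappa\varepsilon_i$.

Now let $\cI$ run over the at most $2^{\ell_i}$ intervals at stage $\ell_i$, with last elements $j(\cI)$, and put
$$
\Lambda=\sum_\cI A_{j(\cI)}^{-1}P_\cI,\qquad \Lambda'=\sum_\cI p_M(A_{j(\cI)})P_\cI .
$$
By \eqref{columns}, $Z=\Lambda\,\mathbb E_{\ell_i}L$, and so $\|\Lambda\|\le1$. The projections are mutually orthogonal, which gives $\|\Lambda-\Lambda'\|\le2^{\ell_i/2}\cdot2\zeta^M$. Therefore
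$$
\|Z-\Lambda'\diag L\|\le\kappa\varepsilon_i+2\sqrt\kappa\;2^{2^{i+1}b}\,\zeta^M .
$$
For large $M$, take the largest $i$ with $2^{2^{i+1}b}\le\zeta^{-M/2}$. Then $2^i\ge cM$ with $c=c(D,\kappa)>0$, and both terms are exponentially small in $M$. The matrices $\Lambda'\diag L$ and $A\Lambda'\diag L$ are $M$-banded, and they approximate $Z$ and $L$. Small values of $M$ are absorbed in $C$.
\end{proof}

\section{A building block on the hypercube}\label{sec_block}

We turn to the negative results. All matrices constructed from now on are real. If $S=QR$ with $Q$ orthogonal and $R$ unit upper triangular, then the Cholesky factor of $S^TS$ is $S^TQ$. We look for $S$ close to the identity such that $Q$ carries some vector over a long distance without loss. This section provides a single step of that transport.

Fix $m\ge3$, and define
$$
N=2^m,\qquad\theta=\pi/m,\qquad \cosh2s=\sec^m\theta\quad(s>0),\qquad\rho=\sqrt{\cosh2s}.
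$$
Then
\begin{equation}\label{s_asym}
s=\frac{\pi}{2\sqrt m}\,(1+o(1))\qquad(m\to\infty).
\end{equation}
Throughout, the constants in $O(\cdot)$ are absolute.

Give $\{0,1\}^j$ the reflected (Gray code) order: first come the words $0x$, in the order of $x$, and then the words $1x$, in the opposite order. Starting with $G_0=[1]$, let
\begin{equation}\label{Gdef}
G_j=\begin{bmatrix}\sec\theta\;G_{j-1}&\tan\theta\;I\\ \tan\theta\;I&\sec\theta\;G_{j-1}^{-1}\end{bmatrix},
\end{equation}
where the blocks correspond to the first bit. The off-diagonal part of $G_j$ is a weighted version of the signed hypercube of Huang \cite{Huang}. Triangularity always refers to the reflected order, by means of which we identify $\{0,1\}^m$ with $\{1,\dots,N\}$.

\begin{proposition}\label{prop_block}
There are a symmetric orthogonal $N\times N$ matrix $\Gamma$ with $m$ nonzeros per row, a diagonal matrix $\Delta$ with $\rho^{-1}I\le\Delta\le\rho I$, and unit vectors $\xi,\eta\in\R^N$ such that
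$$
T=\begin{bmatrix}\cosh s\;\Delta^{-1}&\sinh s\;\Gamma\Delta^{-1}\\ \sinh s\;\Gamma\Delta^{-1}&\cosh s\;\Delta^{-1}\end{bmatrix}=I+O(s)
$$
has a factorization $T=WR$ in which $W$ is orthogonal, all four blocks of $R-I$ are strictly upper triangular, and
$$
W(0,\eta)=(\xi,0).
$$
\end{proposition}

\begin{proof}
The blocks in \eqref{Gdef} commute, and $\sec^2\theta-\tan^2\theta=1$. Thus $G_j^{-1}$ is obtained by exchanging the diagonal blocks and changing the sign of the other two. By induction, $G_j+G_j^{-1}=2\sec^j\theta\,I$, while $G_j-G_j^{-1}$ has $j$ nonzeros per row. Hence $G=G_m$ has the form
$$
G=\cosh2s\;I+\sinh2s\;\Gamma,\qquad\Gamma^2=I,
$$
and $G^{\pm1/2}=\cosh s\;I\pm\sinh s\;\Gamma$.

Write $G_1=X_1X_1^T=Y_1Y_1^T$, with $X_1$ lower and $Y_1$ upper triangular. Their diagonals are $(\sqrt{\sec\theta},\sqrt{\cos\theta})$ and $(\sqrt{\cos\theta},\sqrt{\sec\theta})$. The matrix $O_1=X_1^{-1}Y_1$ is orthogonal, with determinant $1$ and first entry $\cos\theta$. So its eigenvalues are ${\rm e}^{\pm{\rm i}\theta}$. Define
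$$
X_j=\begin{bmatrix}X_{j-1}&0\\0&X_{j-1}^{-T}\end{bmatrix}(X_1\otimes I),\qquad
Y_j=\begin{bmatrix}Y_{j-1}&0\\0&Y_{j-1}^{-T}\end{bmatrix}(Y_1\otimes I).
$$
Then $X_jX_j^T=Y_jY_j^T=G_j$. Because the order is reversed on the second half, $X_j$ is lower and $Y_j$ is upper triangular. Their diagonals are inverse to each other, and the entries of these diagonals are products of $j$ factors $(\sec\theta)^{\pm1/2}$. The orthogonal matrices $O_j=X_j^{-1}Y_j$ satisfy
$$
O_j=(X_1^{-1}\otimes I)\begin{bmatrix}O_{j-1}&0\\0&O_{j-1}^{-T}\end{bmatrix}(Y_1\otimes I)=O_1\otimes O_{j-1}.
$$
Consequently $O_m$ has the eigenvalue ${\rm e}^{{\rm i}m\theta}=-1$. With $X=X_m$ and $Y=Y_m$, there is a real unit vector $\eta$ such that $Y\eta=-X\eta$.

Put $\Delta=\diag X$, and
$$
W_+=G^{-1/2}X,\quad W_-=G^{-1/2}Y,\quad R_+=X^T\Delta^{-1},\quad R_-=Y^{-1}\Delta^{-1}.
$$
The matrices $W_\pm$ are orthogonal, the $R_\pm$ are unit upper triangular, and $W_\pm R_\pm=G^{\pm1/2}\Delta^{-1}$. Let
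$$
W=\frac12\begin{bmatrix}W_++W_-&W_+-W_-\\W_+-W_-&W_++W_-\end{bmatrix},
$$
and form $R$ from $R_\pm$ in the same way. These are the conjugates of $W_+\oplus W_-$ and $R_+\oplus R_-$ by one orthogonal matrix, and $WR=T$. Since $W_-\eta=-W_+\eta$, we may take $\xi=W_+\eta$.
\end{proof}

\begin{example}
For $m=3$ we have $G_1=\left[\begin{smallmatrix}2&\sqrt3\\ \sqrt3&2\end{smallmatrix}\right]$, and $O_1$ is a rotation through $60^\circ$. The $8\times8$ matrix $G$ has the eigenvalues $8\pm\sqrt{63}$. As $m$ increases, the angles still add up to $\pi$, whereas the condition number ${\rm e}^{4s}$ of $G$ tends to $1$.
\end{example}

Steps can be chained if each acts on a finer scale of the ordering than the one before.

\begin{lemma}\label{lem_chain}
Divide the index set into consecutive intervals. Let $W$ be orthogonal, and let $R-I$ be strictly block upper triangular. Let $Q'$ be orthogonal and block diagonal, and let $R'$ be unit upper triangular. Then
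$$
(WR)(Q'R')=(WQ')\,R'',\qquad R''=(Q'^TRQ')R',
$$
and $R''$ is unit upper triangular.
\end{lemma}

\begin{proof}
The matrix $Q'^T(R-I)Q'$ is strictly block upper triangular.
\end{proof}

\section{Cholesky factors without sparse approximations}

\subsection{Transport along a tree}

We define matrices $S_k$ and unit vectors $w_k$ recursively. At height $0$ there is one variable $z$, and $S_0=[1]$, $w_0=1$. At height $k$ there are $N$ new variables $x_1,\dots,x_N$ and $N$ copies of the variables of height $k-1$, in the order
$$
x_1,\ \text{copy }1,\ x_2,\ \text{copy }2,\ \dots,\ x_N,\ \text{copy }N .
$$
Let $\widehat T$, $\widehat W$, $\widehat R$ act as $T$, $W$, $R$ on $\R^N\oplus(\R^N\otimes w_{k-1})$, and as the identity on its orthogonal complement. Put
$$
S_k=\widehat T\,\bigl(I_N\oplus(I_N\otimes S_{k-1})\bigr),\qquad w_k=\xi\oplus0 .
$$

Apply Lemma \ref{lem_chain} with the intervals $\{x_t\}\cup\text{copy }t$. By induction $S_k=Q_kR_k$, where $R_k$ is unit upper triangular and $Q_k=\widehat W(I_N\oplus(I_N\otimes Q_{k-1}))$. Proposition \ref{prop_block} gives $Q_k^Tw_k=0\oplus(\eta\otimes Q_{k-1}^Tw_{k-1})$. Therefore
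\begin{equation}\label{omega}
\omega_k:=Q_k^Tw_k\ \text{ is a unit vector supported on the $z$-variables.}
\end{equation}

The form $q_k(v)=\|S_kv\|^2$ is not sparse. We shall obtain it from a sparse form by eliminating auxiliary variables. Let $u_k(v)=\langle S_kv,w_k\rangle$. For $v=(x,v_1,\dots,v_N)$ and $u=(u_{k-1}(v_t))_{t=1}^N$ we have
\begin{equation}\label{recursion}
q_k(v)=\sum_tq_{k-1}(v_t)+\Phi(x,u),\qquad u_k(v)=\varphi(x,u),
\end{equation}
where
$$
\Phi(x,u)=\|T(x,u)\|^2-\|u\|^2,\qquad\varphi(x,u)=\langle T(x,u),(\xi,0)\rangle .
$$

\begin{lemma}\label{lem_local}
Let $m$ be sufficiently large, and let $\lambda=s^{1/4}$. There is a quadratic form $F$ on $\R\times\R^N\times\R^N$ such that
$$
F(h_0,x,h)=h_0^2+\|x\|^2+O(\lambda)\,(h_0^2+\|x\|^2+\|h\|^2)
$$
and, for all $h_0$, $x$ and $u$,
$$
\min_h\bigl\{F(h_0,x,h)+\|h-\lambda u\|^2\bigr\}=\Phi(x,u)+\bigl(h_0-\lambda\varphi(x,u)\bigr)^2 .
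$$
\end{lemma}

\begin{proof}
Write $\Phi=x^T\Phi_{11}x+2u^T\Phi_{21}x+u^T\Phi_{22}u$, with $\Phi_{11}$ and $\Phi_{22}$ symmetric. The matrices $\Phi_{11}-I$, $\Phi_{21}$ and $\Phi_{22}$ are $O(s)$. Set
\begin{gather*}
\Omega=(I-\lambda^{-2}\Phi_{22})^{-1}=I+O(\lambda^2),\qquad e=h+\lambda^{-1}\Phi_{21}x,\qquad\tilde u=\lambda^{-1}\Omega e,\\
\Psi(x,h)=x^T\Phi_{11}x+e^T\Omega e-\|h\|^2,\qquad y=\lambda\,\Omega^{-1/2}(\tilde u-u).
\end{gather*}
Expanding $\|y\|^2=e^T\Omega e-2\lambda u^Te+\lambda^2\|u\|^2-u^T\Phi_{22}u$, we find
$$
\Psi(x,h)+\|h-\lambda u\|^2=\Phi(x,u)+\|y\|^2 .
$$
Moreover $\lambda\varphi(x,\tilde u)=\lambda\varphi(x,u)+\langle g,y\rangle$, where $g=\sinh s\;\Omega^{1/2}\Delta^{-1}\Gamma\xi=O(s)$. Define
$$
F(h_0,x,h)=\Psi(x,h)+\frac{(h_0-\lambda\varphi(x,\tilde u))^2}{1-\|g\|^2}.
$$
The linear form $\lambda\varphi(x,\tilde u)$ in $(x,h)$ has norm $O(\lambda)$, and the first assertion follows. For fixed $x$ and $u$, the map $h\mapsto y$ is a bijection. The second assertion thus follows from
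$$
\min_y\left\{\|y\|^2+\frac{(r-\langle g,y\rangle)^2}{1-\|g\|^2}\right\}=r^2,
$$
applied with $r=h_0-\lambda\varphi(x,u)$.
\end{proof}

Label the variables of height $k$ by words $\nu$ in the alphabet $\{1,\dots,N\}$. They are $x_\nu$ for $1\le|\nu|\le k$ and $z_\nu$ for $|\nu|=k$; we call them \emph{primary}. Introduce \emph{auxiliary} variables $h_\nu$ for $0\le|\nu|\le k$. The \emph{depth} of a variable is the length of its word. Let $A^{(k)}$ be the symmetric matrix of the form
\begin{equation}\label{form}
\sum_{|\nu|<k}F\bigl(h_\nu,(x_{\nu t})_t,(h_{\nu t})_t\bigr)+\sum_{|\nu|=k}\bigl(z_\nu^2+(h_\nu-\lambda z_\nu)^2\bigr).
\end{equation}
The auxiliary variables are listed first, by depth and then lexicographically. The primary variables follow, in the order defined above. Let $L^{(k)}$ be the Cholesky factor of $A^{(k)}$.

\begin{proposition}\label{prop_tree}
For sufficiently large $m$ and all $k\ge1$ the following hold.
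\begin{enumerate}
\item $\|A^{(k)}-I\|=O(\lambda)$. Each row has at most $4N$ nonzero off-diagonal entries, and these join variables whose depths differ by at most one.
\item The unit vector $w_k$, supported on $x_1,\dots,x_N$, and the unit vector $\omega_k$, supported on the $z_\nu$, satisfy
$$
w_k^TL^{(k)}\omega_k=1+O(s),\qquad\omega_k^T(L^{(k)})^{-1}w_k=1+O(s).
$$
\item Let $f$ be the coordinate vector of $h_\emptyset$. The auxiliary part of $(L^{(k)})^{-1}f$ has norm $1$, and its primary part is $\lambda\omega_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each variable occurs in at most two terms of \eqref{form}, and each term involves at most $2N+1$ variables. The leading parts of the terms add up to the sum of the squares of all variables. This proves item 1.

By \eqref{recursion}, Lemma \ref{lem_local} and induction on $k$, the minimum of \eqref{form} over all auxiliary variables other than $h_\emptyset$ is
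\begin{equation}\label{reduced}
q_k(v)+(h_\emptyset-\lambda u_k(v))^2 .
\end{equation}
The Schur complement of the auxiliary block is therefore $S_k^TS_k$. The primary diagonal block of $L^{(k)}$ is $L'=S_k^TQ_k$, and that of $(L^{(k)})^{-1}$ is $L'^{-1}$. By \eqref{omega},
$$
w_k^TL'\omega_k=\langle S_kw_k,w_k\rangle,\qquad\omega_k^TL'^{-1}w_k=\langle S_k^{-1}w_k,w_k\rangle .
$$
By the definition of $S_k$, these numbers equal $\langle T^{\pm1}(\xi,0),(\xi,0)\rangle=1+O(s)$. This proves item 2.

Denote the blocks of $A^{(k)}$ by $A_{hh}$, $A_{hv}$, $A_{vh}$, $A_{vv}$. Setting $v=0$ in \eqref{reduced} gives $f^TA_{hh}^{-1}f=1$, and this is the squared norm of the auxiliary part in item 3. For given $v$, the minimizing auxiliary vector is $-A_{hh}^{-1}A_{hv}v$. By \eqref{reduced} its component $h_\emptyset$ equals $\lambda u_k(v)$, so that $-A_{vh}A_{hh}^{-1}f=\lambda S_k^Tw_k$. The primary part in item 3 is thus $\lambda L'^{-1}S_k^Tw_k=\lambda\omega_k$.
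\end{proof}

\subsection{Arbitrary sparsity patterns}

Proposition \ref{prop_tree} already excludes uniform banded approximation. To exclude all sparse patterns, we replace the scalar entries by matrices that mix the transported vector at each step.

\begin{theorem}\label{thm_dense}
Let $0<\delta<1$. There are an integer $D$ and real symmetric matrices $A$ of arbitrarily large order $n$, with $\|A-I\|\le\delta$ and at most $D$ nonzero off-diagonal entries per row, whose Cholesky factors satisfy
$$
\|L-B\|\ge1-\delta\qquad\text{and}\qquad\|L^{-1}-B\|\ge1-\delta
$$
for every $B\in\mathbb C^{n\times n}$ with at most $n^{2-\delta}$ nonzero entries.
\end{theorem}

\begin{proof}
Fix $m$ so large that $\|A^{(k)}-I\|\le\delta$ and that the two numbers in item 2 of Proposition \ref{prop_tree} are at least $1-\delta/2$. Fix $j$ with $2^{j\delta}>N^2$, and let $H$ be the symmetric orthogonal Walsh--Hadamard matrix of order $2^j$. Put $q=2^{j(k-1)}$, and define $q\times q$ matrices
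$$
U_0=I,\qquad U_i=H^{\otimes(i-1)}\otimes I\quad(1\le i\le k).
$$
Let $U$ be block diagonal, with the block $U_i$ at each variable of depth $i$, and set
$$
A=U(A^{(k)}\otimes I_q)U^T,\qquad L=U(L^{(k)}\otimes I_q)U^T .
$$
The diagonal blocks of $L$ are positive multiples of $I_q$, so $L$ is the ordinary Cholesky factor of $A$. Each $U_iU_{i\pm1}^T$ has at most $2^j$ nonzeros per row, so we can take $D=2^{j+2}N$. The order of $A$ is $n\le5N^kq$.

We have $(w_k\otimes I_q)^TL(\omega_k\otimes I_q)=c\,U_k$ with $c\ge1-\delta/2$, and all entries of $U_k$ have modulus $q^{-1/2}$. Each entry of $B$ contributes to at most one entry of $B'=(w_k\otimes I_q)^TB(\omega_k\otimes I_q)$. Hence $B'$ has at most $n^{2-\delta}$ nonzeros, and
$$
\|L-B\|^2\ge\frac1q\,\|cU_k-B'\|_F^2\ge c^2\left(1-\frac{n^{2-\delta}}{q^2}\right).
$$
Finally, $n^{2-\delta}/q^2\le25N^{2k}q^{-\delta}\to0$ as $k\to\infty$. For $L^{-1}$, exchange $w_k$ and $\omega_k$.
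\end{proof}

\begin{remark}
For the same matrices, $A^{1/2}$ and $A^{-1/2}$ are approximated to any fixed accuracy by polynomials in $A$, which have $O(n)$ nonzeros. Thus symmetric orthogonalization of a basis with Gram matrix $A$ has a sparse approximation, while Gram--Schmidt orthogonalization has none.
\end{remark}

\subsection{Block matrices on trees}

With entries in a matrix algebra, the graph can be taken to be a tree of degree three. The next result also shows that, for unrestricted $\kappa$, the subexponential bound in Theorem \ref{thm_any} cannot be replaced by any exponential one.

\begin{theorem}\label{thm_tree}
For every $\gamma>1$ there are an integer $q$ and a constant $C$ with the following property. For every $M$ there is a tree of maximal degree at most three, whose balls of radius $r$ have at most $C\gamma^r$ vertices, and a matrix $A$ over $\mathbb C^{q\times q}$ supported on it, such that
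$$
C^{-1}I\le A\le CI,\qquad\beta_M(L)\ge\tfrac12,\qquad\beta_M(L^{-1})\ge\tfrac12 .
$$
\end{theorem}

\begin{proof}
Fix a large $m$. We add auxiliary variables to \eqref{form} without changing the Schur complement on the primary ones.

Write the term indexed by $\nu$ as $F_\nu(a,h)$. For $|\nu|<k$ we take $a=(h_\nu,(x_{\nu t})_t)$ and $h=(h_{\nu t})_t$. For $|\nu|=k$ we take $a=(h_\nu,z_\nu)$, and $h$ is absent. In both cases $F_\nu=\|a\|^2$ up to a form of norm $O(\lambda)$. Therefore
$$
\widetilde F_\nu(a',h)=\max_a\bigl\{F_\nu(a,h)-2\|a-a'\|^2\bigr\}
$$
equals $2\|a'\|^2$ up to a form of norm $O(\lambda)$. For fixed $h$ the maximizer depends bijectively on $a'$, and so
$$
F_\nu(a,h)=\min_{a'}\bigl\{\widetilde F_\nu(a',h)+2\|a-a'\|^2\bigr\}.
$$
Replace each term by the expression in braces, with new auxiliary variables $a'_\nu$. Every old variable belongs to exactly one vector $a_\nu$. Hence the new form is $\sum_\nu(2\|a'_\nu\|^2+2\|a_\nu-a'_\nu\|^2)$ up to $O(\lambda)$, and it is uniformly well conditioned.

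For each word $\nu$, group $a'_\nu$ and $(h_{\nu t})_t$ into one vertex. Give $h_\emptyset$ and each primary variable a vertex of its own. The resulting graph is a tree rooted at $h_\emptyset$. Each vertex has at most $2N$ children, and it is coupled to each child by a single scalar term $2(b-b')^2$.

Fix $\ell\ge m+1$. Replace the edges from each vertex to its children by a rooted tree of height $\ell$, with at most two children per vertex and with the old children as its leaves at depth $\ell$. Replace each term $2(b-b')^2$ by
$$
2\ell\sum_{i=1}^{\ell}(b_i-b_{i-1})^2,\qquad b_0=b,\quad b_\ell=b',
$$
and store the new auxiliary variables $b_1,\dots,b_{\ell-1}$ along the corresponding path. This sum equals $2(b-b')^2$ plus a fixed positive definite form in the deviations of the $b_i$ from linear interpolation. So the Schur complement is unchanged, and the spectrum stays in an interval $[C^{-1},C]$ independent of $k$.

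The new tree has degree at most three. Its balls of radius $r$ have at most $C(2N+1)^{r/\ell}$ vertices, and we choose $\ell$ with $(2N+1)^{1/\ell}\le\gamma$. Each vertex holds at most $q=2N+1$ variables. Add uncoupled variables with unit diagonal entry so that it holds exactly $q$.

List the auxiliary vertices first and the primary ones in their old order. Item 2 of Proposition \ref{prop_tree} remains valid, since it depends only on the Schur complement. The supports of $w_k$ and $\omega_k$ are at distance at least $k$, and it suffices to take $k>M$.
\end{proof}

\subsection{Infinite matrices}

On the infinite tree, the mass carried by $\omega_k$ escapes to infinity.

\begin{theorem}\label{thm_infinite}
Let $0<\delta<1$. There are a countable totally ordered set $\mathcal V$ and a real symmetric matrix $A$ on $\ell^2(\mathcal V)$, with boundedly many nonzeros per row and $\|A-I\|\le\delta$, that has no factorization $A=LL^*$ with both $L$ and $L^{-1}$ bounded and lower triangular.
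\end{theorem}

\begin{proof}
Take $m$ large. Let $A$ be the matrix of the first sum in \eqref{form}, extended over all words. List the $h_\nu$ first, as before, and then the $x_\nu$ lexicographically, each word preceding its extensions. This order agrees with the finite ones on their common variables.

Suppose that $L$ exists, and let $A_j$ be the compression of $A$ to the indices up to $j$. Triangularity of $L$ and $L^{-1}$ gives $A_j^{-1}e_j=[L^{-1}]_{jj}\,L^{-*}e_j$. Hence
$$
|(L^{-1}f)_j|^2=\frac{|\langle A_j^{-1}e_j,f\rangle|^2}{\langle A_j^{-1}e_j,e_j\rangle},
$$
and the same formula holds for $A^{(k)}$.

Expand the inverses in Neumann series. These converge uniformly in $k$, and each term, applied to $e_j$, is the same for $A^{(k)}$ and $A$ once $k$ is large. Thus $|((L^{(k)})^{-1}f)_j|\to|(L^{-1}f)_j|$ for every $j\in\mathcal V$. In the same way $f^T(A^{(k)})^{-1}f\to f^TA^{-1}f$.

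Since $\mathcal V$ contains no $z$-variable, item 3 of Proposition \ref{prop_tree} and Fatou's lemma give $\|L^{-1}f\|^2\le1$. The same item gives $\|L^{-1}f\|^2=f^TA^{-1}f=1+\lambda^2$, a contradiction.
\end{proof}

\section{The critical condition number}

Let $\kappa_*(D)$ be the supremum of those $\kappa$ for which
$$
\lim_{M\to\infty}\ \sup_A\ \bigl(\beta_M(L)+\beta_M(L^{-1})\bigr)=0 .
$$
Here $A$ ranges over the matrices satisfying \eqref{standing}, for all unital $C^*$-algebras and all ordered finite graphs of maximal degree at most $D$. The degree of $A^{(k)}$ is exponential in $m$. A second way of chaining the building block makes the degree linear in $m$, and shows that \eqref{safe} has the correct order.

\begin{theorem}\label{thm_critical}
There are absolute constants $c,C>0$ such that
$$
\frac c{\sqrt D}\le\kappa_*(D)-1\le\frac C{\sqrt D}\qquad(D\ge3).
$$
Moreover, as $D\to\infty$,
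$$
4-o(1)\le\sqrt D\,(\kappa_*(D)-1)\le12\pi+o(1),
$$
and the last inequality holds already for matrices over $\R$.
\end{theorem}

\begin{proof}
The lower bounds follow from \eqref{safe}. Theorem \ref{thm_tree} gives $\kappa_*(D)\le\kappa_*(3)<\infty$. It remains to prove the asymptotic upper bound. Let $m=\lfloor(D-2)/4\rfloor$ be large.

We first make the building block lower triangular as a $2\times2$ block matrix, at the price of an arbitrarily small loss. Put $\mu=\rho^{-1}\cosh s$ and $\sigma=\rho^{-1}\sinh s$, so that $\mu^2+\sigma^2=1$. Then
$$
V=\begin{bmatrix}\mu I&\sigma\Gamma\\-\sigma\Gamma&\mu I\end{bmatrix}
\quad\text{is orthogonal, and}\quad
V^TT=\begin{bmatrix}\rho^{-1}\Delta^{-1}&0\\ \rho^{-1}\sinh2s\;\Gamma\Delta^{-1}&\rho\,\Delta^{-1}\end{bmatrix}.
$$
Let $J$ be the $K\times K$ matrix with ones on the superdiagonal and zeros elsewhere. Let $C_0=I-(1-\mu)JJ^T$ and $C_1=I-(1-\mu)J^TJ$; both are diagonal. On two copies of $\R^K\otimes\R^N$ define
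$$
V_K=\begin{bmatrix}C_0\otimes I&\sigma J\otimes\Gamma\\-\sigma J^T\otimes\Gamma&C_1\otimes I\end{bmatrix},\qquad
R_K=\begin{bmatrix}I&-\frac\sigma\mu J\otimes\Gamma\\0&I\end{bmatrix}.
$$
The matrix $V_K$ is orthogonal, and
$$
V_KR_K=\begin{bmatrix}C_0\otimes I&0\\-\sigma J^T\otimes\Gamma&C_1^{-1}\otimes I\end{bmatrix}.
$$
Let $V$, $T$, $W$ and $R$ act trivially on the factor $\R^K$, and set
$$
\widetilde T=V_KR_KV^TT=\begin{bmatrix}E&0\\ \Xi&E'\end{bmatrix}.
$$
Here $E$ and $E'$ are diagonal and equal to $I+O(s^2)$, and
$$
\Xi=\rho^{-1}\bigl(\sinh2s\;C_1^{-1}-\sigma J^T\bigr)\otimes\Gamma\Delta^{-1}.
$$
So $\|\Xi\|\le3s+O(s^2)$, and $\Xi$ has at most $2m$ nonzeros in each row and column. Since $\Gamma^2=I$, the matrix $\Xi^T\Xi$ has at most two off-diagonal nonzeros per row.

Order the basis of $\R^K\otimes\R^N$ lexicographically. As in Lemma \ref{lem_chain}, with $Q'=V^TW$,
$$
\widetilde T=\widetilde W\widetilde R,\qquad\widetilde W=V_KQ',\qquad\widetilde R=(Q'^TR_KQ')R,
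$$
and all four blocks of $\widetilde R-I$ are strictly upper triangular. Let $W_0$ be the upper right block of $\widetilde W$, and let $e=K^{-1/2}(1,\dots,1)^T$. For fixed $y,y'\in\R^N$ we have $\|(V_K-V)(e\otimes y,e\otimes y')\|\to0$ as $K\to\infty$. Hence $\|W_0(e\otimes\eta)-e\otimes\xi\|\to0$, and
\begin{equation}\label{lossless}
\|W_0\|\to1\qquad(K\to\infty).
\end{equation}

Now take $k+1$ copies of $(\R^{KN})^{\otimes k}$, called levels $0,\dots,k$. Order the coordinates lexicographically by their tensor index, and break ties by level. Let $\widetilde T_i$ act as $\widetilde T$ on the levels $i-1,i$ and the $i$th tensor factor. It acts as the identity on the other levels and factors. Define $\widetilde W_i$ likewise, and put
$$
S=\widetilde T_1\widetilde T_2\cdots\widetilde T_k,\qquad Q=\widetilde W_1\widetilde W_2\cdots\widetilde W_k .
$$
The product $\widetilde W_{i+1}\cdots\widetilde W_k$ does not change the first $i$ tensor indices. Apply Lemma \ref{lem_chain} for $i=k,\dots,1$, with the intervals on which these indices are fixed. It shows that $Q^TS$ is unit upper triangular. The block of $Q$ from level $k$ to level $0$ is $W_0^{\otimes k}$. By \eqref{lossless}, for each $k$ we can choose $K$ so that this block has norm at least $3/4$.

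Since $\widetilde T$ has a zero upper right block, $S$ is block bidiagonal with respect to the levels. With subscripts indicating the tensor factor, and with $E'_0=E_{k+1}=I$, its blocks are
$$
S_{ii}=E'_iE_{i+1},\qquad S_{i,i-1}=\Xi_i .
$$
Thus $\|S-I\|\le3s+O(s^2)$, uniformly in $k$ and $K$. The matrix $A=S^TS$ joins only equal or adjacent levels, and its graph has degree at most $4m+2\le D$. By \eqref{s_asym}, its condition number is at most
$$
1+12s+O(s^2)=1+\frac{12\pi+o(1)}{\sqrt D}.
$$

Both $L=S^TQ$ and $L^{-T}=S^{-1}Q$ are within $O(s)$ of $Q$. The levels $0$ and $k$ are at distance at least $k$. For large $D$ it follows that $\beta_{k-1}(L)\ge1/2$ and $\beta_{k-1}(L^{-1})\ge1/2$ for all $k$, even after $A$ is rescaled by a factor $1+O(s)$ to satisfy \eqref{standing}.
\end{proof}

\begin{remark}
The matrix $S$ in this proof has at most $2m+1$ nonzeros in each row and column. Hence the orthogonal factor in the QR factorization of a sparse matrix close to the identity can also have blocks of norm at least $3/4$ between arbitrarily distant sets.
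\end{remark}

\section{Conclusions and outlook}

Analytic functions and Cholesky factors of well-conditioned sparse matrices obey entrywise bounds of the same kind, over any $C^*$-algebra. In norm they behave differently. An analytic function always has an approximation with $O(n)$ nonzeros, whereas a Cholesky factor may need $n^{2-\delta}$ nonzeros. Banded approximation is restored by subexponential growth of the graph, by a condition number satisfying \eqref{safe}, or by a suitable reordering.

We have determined the critical condition number only up to a constant factor in $\kappa_*(D)-1$. Whether $\sqrt D\,(\kappa_*(D)-1)$ has a limit, and whether that limit depends on the algebra of entries, remains open. The orderings in our counterexamples were designed for the purpose. It would be useful to know whether the same failure can occur with orderings in common use, such as minimum degree or reverse Cuthill--McKee.

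\end{document}
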